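# Minimax Weighting of Unit-Level Effects for Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which average of the causal derivatives of a continuous treatment can be learned most precisely? Existing answers compare weights that depend on the dose and the covariates, and they lead to Partially Linear Regression. We solve the problem over all estimators and all non-negative weights, including weights chosen after seeing the outcomes, with the sampled units' own derivatives as the target. We derive the exact local minimax risk at arbitrary dose-response surfaces and continuous outcome distributions, given a bound on unexplained effect heterogeneity. When the treatment density is known, one procedure attains this risk without any smoothness rates. With independent additive errors, the regression weights are optimal only if both the outcome error and the treatment residual are Gaussian. The efficiency bound that has been used to justify regression emerges as the least favorable case in the limit of no unexplained heterogeneity.

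Keywords: *Continuous treatment effects; Outcome-dependent weights; Local asymptotic minimax risk*

## 1 Introduction

A continuous treatment gives every unit its own dose-response curve $Y_i(d)$, and its effect is commonly summarized by a weighted average of the slopes $Y_i'(D_i)$. Some weighted averages are much easier to estimate than others. Following Crump et al. (2006) and Li et al. (2018), it has become standard to let precision decide which one to report.

Hines et al. (2023) and Yu (2025) carried this principle to continuous treatments. Under homoscedasticity, they found that the best weight is the one implicit in Partially Linear Regression (PLR), with efficiency bound

$$\sigma^2/\mathbb{E}[Var(D_i|X_i)]. \tag{1}$$

Hines et al. (2023) also derived the heteroscedastic optimum, and Yu (2026) developed its estimation theory.

These results have three restrictions. The weights depend only on $(D_i,X_i)$. The units' own slopes are replaced by the slope of a regression function. The comparison is among influence functions, so it does not cover every way of choosing a target from the data. The first restriction is a real one, because with a continuous treatment the average slope of the units with a given *outcome* is identified (Hoderlein and Mammen, 2007).

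In this paper we remove all three restrictions. The analyst may inspect the whole sample, assign any non-negative weights to the units, and estimate the weighted average of their causal derivatives by any method. The only additional input is a bound $v$ on the variance of $Y_i'(D_i)$ given the observed data.

First, we find the exact local minimax mean squared error of this problem (Theorems 1 and 2). It is the reciprocal of a penalized Fisher information. The optimal weight is unique, and every minimax procedure must approximate it. We assume no model for the effects, no moments of the outcome or the dose, and no uniform lower bound on the generalized propensity score (GPS).

Second, we determine when regression is optimal. With independent additive errors, the optimal weight must depend on the outcome unless the errors are Gaussian, and the PLR weight also needs a Gaussian GPS (Proposition 3). As $v\downarrow0$, the minimax risk is at most (1) at every homoscedastic law, even when the shape of the outcome distribution changes with the dose. Equality holds only for Gaussian outcomes (Theorem 3).

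Finally, we construct a single procedure that attains the bound at every law with a given GPS (Theorem 4). An estimated GPS requires a product-rate condition (Proposition 4).

Several ingredients are borrowed. The identification formula is that of Hoderlein and Mammen (2007). Prespecified averages of quantile or outcome-conditioned derivatives were studied by Chaudhuri et al. (1997) and Jin et al. (2024). The role of unidentified effect variation in sample estimands goes back to Neyman (1923). For constant effects of a binary treatment, Athey et al. (2023) showed that the efficient estimator weights quantile effects, sometimes negatively. Feng et al. (2024) found the best convex M-estimator in linear regression, and their information constant appears in a special case of Theorem 3. Our lower bound adapts the van Trees inequality (Gill and Levit, 1995). Our fitting criteria are of the score-matching type (Cox, 1985; Hyvärinen, 2005).

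Section 2 introduces the weights. Section 3 derives the bound and compares it with regression. Section 4 treats estimation, Section 5 gives explicit solutions, and Section 6 concludes. Proofs are in the Appendix.

## 2 Balancing Weights That Depend on the Outcome

Units are i.i.d., and we observe $O_i=(Y_i,D_i,X_i)\sim P$. The dose lies in an open interval $\mathcal D$, and the covariates have support $\mathcal X\subset\mathbb R^p$. A *procedure* is a measurable map from the sample to an estimate $\hat\tau$ and to weights $\hat w_i\ge0$ with $\sum_i\hat w_i=1$. Its target is

$$\dot\tau_{\hat w}=\sum_{i=1}^n\hat w_iY_i'(D_i).$$

### 2.1 Identification

Let $f(d|x)$ be the GPS. Let $G(y|d,x)$ be the conditional distribution function of the outcome, with density $g=\partial_yG$.

**Assumption 1.**

*a. (SUTVA) $Y_i=Y_i(D_i)$.*

*b. (Unconfoundedness) The path $Y_i(\cdot)$ is independent of $D_i$ given $X_i$.*

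*c. (Bounded slopes) The paths are Lipschitz with a nonrandom constant.*

*d. (Overlap) $f$ is continuous and positive on $\mathcal D\times\mathcal X$.*

*e. (Continuous outcome) $G$, $g$ and $\partial_dG$ are continuous on $\mathbb R\times\mathcal D\times\mathcal X$, and $\{y:g(y|d,x)>0\}$ is an interval for each $(d,x)$.*

By b–d, $Y_i'(D_i)$ exists almost surely. Let $Q(u|d,x)$ be the conditional quantile function, and define

$$U_i=G(Y_i|D_i,X_i),\qquad J(u|d,x)=g(Q(u|d,x)|d,x),\qquad b=-\partial_dG/g.$$

The rank $U_i$ is uniform and independent of $(D_i,X_i)$. The function $J$ is continuous and positive for $0<u<1$. We have $\partial_uQ=1/J$, and $\partial_dQ$ equals $b$ evaluated at $y=Q$. We regard a function of $O_i$ equally as a function of $(D_i,X_i,U_i)$. We call $P$ *regular* if d and e hold and $b$ is bounded.

Let $\mathcal G$ be the set of continuous functions $A(y,d,x)$ such that:

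- $\partial_dA$ and $\partial_yA$ are continuous, and $\partial_yA\ge0$;
- $A$ vanishes for $(d,x)$ outside a compact subset of $\mathcal D\times\mathcal X$;
- $\partial_yA$ vanishes for large $|y|$.

For $A\in\mathcal G$ put

$$\alpha_A=-\partial_dA/f,\qquad w_A=\partial_yA/f,\qquad \xi_A=\alpha_A-w_Ab.$$

**Proposition 1** (Identification). *Under Assumption 1, $P$ is regular and $\mathbb E[Y_i'(D_i)|O_i]=b(O_i)$. For every $A\in\mathcal G$,*

$$\mathbb E[\alpha_A(O_i)]=\mathbb E[w_A(O_i)Y_i'(D_i)]. \tag{2}$$

Thus $\sum_i\alpha_A(O_i)/\sum_iw_A(O_i)$ estimates the average slope under weights proportional to $w_A(O_i)$. Apart from support conditions, the classical representation of Powell et al. (1989) is the case $A=H(d,x)y$.

### 2.2 A Class of Balancing Pairs

A *balancing pair* is a pair $(\xi,w)\in L_2(P)^2$ that satisfies

$$\mathbb E[\xi|X_i,U_i]=0,\qquad w=\frac Jf\,\partial_uB\ge0,\qquad\text{where } B(d,x,u)=\int_{t>d}\xi(t,x,u)f(t|x)\,\mathrm dt. \tag{3}$$

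Derivatives here and below may be distributional. Equation (3) is the correspondence between balancing weights and derivative weights in Yu (2025), imposed rank by rank. Let $\mathcal B$ denote the convex cone of balancing pairs. It contains each $(\xi_A,w_A)$, with $B=A(Q,d,x)$.

Call a pair *smooth* if $B$ is a finite sum $\sum_jc_j(x)B_j(d,u)$ of the following form. Each $c_j\ge0$ is continuous with compact support. Each $B_j$ is smooth, compactly supported in $d$, nondecreasing in $u$, and constant in $u$ near $0$ and near $1$.

**Lemma 1.** *Let $P$ be regular. Every smooth pair equals $(\xi_A,w_A)$ for some $A\in\mathcal G$. The smooth pairs are dense in $\mathcal B$.*

## 3 Efficiency Bounds and Optimal Weights

### 3.1 Optimization Criterion

Fix $v>0$ and consider the causal models in which

$$Var(Y_i'(D_i)|O_i)\le v. \tag{4}$$

If all slopes lie in an interval of length $\ell$, then (4) holds with $v=\ell^2/4$. The limit $v\downarrow0$ corresponds to units keeping their ranks as the dose changes. The next result shows that the data cannot tell us that the left side of (4) is smaller than $v$.

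**Proposition 2.** *Let $P$ be regular. For any procedure, the supremum of $\mathbb E[(\hat\tau-\dot\tau_{\hat w})^2]$ over the causal models that generate $P$ and satisfy Assumption 1 and (4) is*

$$R_n(P)=\mathbb E_P\Big[\Big(\hat\tau-\sum_i\hat w_ib(O_i)\Big)^2+v\sum_i\hat w_i^2\Big].$$

We minimize this risk locally. Let $\mathcal N(\delta)$ be the set of regular laws $\tilde P$ with the same distribution of $(D_i,X_i)$ as $P$, and with $|\tilde g-g|\le\delta g$ and $|\tilde b-b|\le\delta$.

### 3.2 Optimal Weight

For a score $s\in L_2(P)$ with $\mathbb E[s|D_i,X_i]=0$, write

$$\varphi_s(d,x,u)=\int_u^1s(d,x,z)\,\mathrm dz,\qquad \kappa_s=\partial_d\varphi_s/J.$$

Let $\mathcal S$ be the set of such scores with $\kappa_s\in L_2(P)$. Changing the outcome density to $g(1+\theta s)$ changes the slope $b$ by $\theta\kappa_s$ to first order. Define

$$\mathcal I_v=\inf_{s\in\mathcal S}\Big\{\mathbb E[s^2]+\frac1v\mathbb E[(1-\kappa_s)_+^2]\Big\}. \tag{5}$$

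A least favorable perturbation must be hard to detect, which gives the first term. It must also move the slope of most units, or the analyst would put the weight on those it leaves alone. This gives the second term.

**Theorem 1** (Optimal Weight). *For every regular $P$ and $v>0$,*

$$\mathcal I_v=\max_{(\xi,w)\in\mathcal B}\ \mathbb E[2w-\xi^2-vw^2]\ \in(0,1/v]. \tag{6}$$

*The maximizer $(\xi^*,w^*)$ is unique. It satisfies $\mathbb E[\xi^*|D_i,X_i]=0$ and $\mathbb E[w^*]=\mathbb E[\xi^{*2}+vw^{*2}]=\mathcal I_v$. Any balancing pair with $\xi\in\mathcal S$ and*

$$vw=(1-\kappa_\xi)_+ \tag{7}$$

*is the maximizer.*

By rescaling, $1/\mathcal I_v$ is the minimum of $\mathbb E[\xi^2+vw^2]/(\mathbb E[w])^2$ over $\mathcal B$. Our main result is that no other way of choosing and estimating an average improves on this value.

**Theorem 2** (Exact Minimax Risk). *Let $P$ be regular, $v>0$, $\delta_n\to0$ and $n\delta_n^2\to\infty$. With the infimum taken over all procedures,*

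$$\lim_{n\to\infty}\ \inf\ \sup_{\tilde P\in\mathcal N(\delta_n)}nR_n(\tilde P)=\frac1{\mathcal I_v}.$$

*If a sequence of procedures attains this limit, then for some $P_n\in\mathcal N(\delta_n)$,*

$$\mathbb E_{P_n}\Big[\frac1n\sum_i\big(n\hat w_i-w^*(O_i)/\mathcal I_v\big)^2\Big]\to0. \tag{8}$$

The lower bound holds even when the GPS is known. The law $P$ may have any amount of effect heterogeneity across doses, covariates and outcome ranks.

### 3.3 When Is Partially Linear Regression Optimal?

Let $e(x)=\mathbb E[D_i|X_i=x]$. The PLR weight is proportional to

$$w_{PLR}(d,x)=\mathbb E[(D_i-e(x))\mathbb I(D_i>d)|X_i=x]/f(d|x).$$

**Proposition 3.** *Let $P$ be regular. In a and b, suppose that $\mathbb E[D_i^2]<\infty$ and $Y_i=\mu(D_i,X_i)+\epsilon_i$, where $\epsilon_i$ is independent of $(D_i,X_i)$ with mean zero and variance $\sigma^2<\infty$.*

*a. If $\epsilon_i$ is not Gaussian, then $w^*$ is not a function of $(D_i,X_i)$. No procedure whose weights ignore the outcomes attains the bound in Theorem 2.*

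*b. We have $w^*\propto w_{PLR}$ if and only if $\epsilon_i$ is Gaussian and $D_i-e(X_i)$ is Gaussian and independent of $X_i$.*

*c. At every regular law, $w^*/\mathbb E[w^*]\to1$ in $L_2(P)$ as $v\to\infty$.*

Part c says that the unweighted average derivative is optimal in the limit of large unexplained heterogeneity. The criterion behind (1) makes no charge for such heterogeneity, so its counterpart is the opposite limit, $\mathcal I_0=\lim_{v\downarrow0}\mathcal I_v$. Fix $d_0\in\mathcal D$.

**Theorem 3** (The Rank-Preserving Limit). *Let $P$ be regular with $\mathbb E[D_i^2]<\infty$. With the convention $\min\emptyset=\infty$,*

$$\mathcal I_0=\min\{\mathbb E[s^2]:\ s\in L_2(P),\ \mathbb E[s|D_i,X_i]=0,\ \partial_d\varphi_s\ge J\}. \tag{9}$$

*a. Suppose that $\sigma^2(d,x)=Var(Y_i|D_i=d,X_i=x)$ is bounded above and away from zero, and put $T_i=\int_{d_0}^{D_i}\mathrm dt/\sigma(t,X_i)$. Then*

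$$\mathcal I_0\ge\mathbb E[Var(T_i|X_i)],$$

*with equality if and only if $Y_i$ is Gaussian given $(D_i,X_i)$ almost surely.*

*b. If each $g(\cdot|d,x)$ is log-concave and their Fisher informations for location are bounded, then*

$$\mathcal I_0=\mathbb E\Big[Var\Big(\int_{d_0}^{D_i}\partial_uJ(U_i|t,X_i)\,\mathrm dt\,\Big|\,X_i,U_i\Big)\Big].$$

*c. In the setting of a, suppose that $Y_i=\mu(D_i,X_i)+\sigma(D_i,X_i)\epsilon_i$, where $\epsilon_i$ is independent of $(D_i,X_i)$ and has finite Fisher information. Let $\hat J_\epsilon$ be the least concave majorant of its density-quantile function, and put $i^*=\int_0^1(\hat J_\epsilon')^2$. Then $\mathcal I_0=i^*\,\mathbb E[Var(T_i|X_i)]$.*

Under homoscedasticity, part a says that $1/\mathcal I_0$ is at most (1), and is strictly smaller at every law that is not conditionally Gaussian. Part b shows that the bound depends on how the outcome scores at different doses covary at equal ranks. The constant $i^*$ in part c is the antitonic information of Feng et al. (2024).

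## 4 Estimation of the Optimal Average

### 4.1 Known Generalized Propensity Score

Fix $A_1,A_2,\ldots\in\mathcal G$ such that every $A\in\mathcal G$ is a limit of terms of the sequence that share a compact $(d,x)$-support, with $\partial_dA$ and $\partial_yA$ converging uniformly. Such a sequence exists by separability and does not depend on $G$. For $\lambda\in\mathbb R^M$, let $\alpha_\lambda=\sum_k\lambda_k\alpha_{A_k}$ and $w_\lambda=\sum_k\lambda_kw_{A_k}$.

Let $M=M_n\to\infty$, with $M\le\log n$ and $|\alpha_{A_k}|,|w_{A_k}|\le\log n$ for $k\le M$. Let $L>\sup|b|$ be a known constant. Set aside two training samples of size $\lceil n/\log n\rceil$, and proceed as follows.

1. On the first sample, minimize the average of $w_\beta^2-2\alpha_\beta$ over $\beta\in[-M,M]^M$. Let $\hat b$ be the fitted $w_\beta$, truncated to $[-L,L]$.
2. On the second sample, let $\hat\lambda$ minimize the average of $(\alpha_\lambda-w_\lambda\hat b)^2+vw_\lambda^2-2w_\lambda$ over $[0,M]^M$.
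3. Summing over the remaining units, set

$$W=\sum_iw_{\hat\lambda}(O_i),\qquad\hat w_i=\frac{w_{\hat\lambda}(O_i)}W,\qquad\hat\tau=\frac{\sum_i\alpha_{\hat\lambda}(O_i)}W,$$

and truncate $\hat\tau$ to $[-L,L]$. Training units receive weight zero. If $W=0$, use equal weights and $\hat\tau=0$.

Both fitting steps are convex quadratic programs.

**Theorem 4** (Attainment). *For every regular $P$ with GPS $f$ and $\sup|b|<L$, and every $\delta_n\to0$, this procedure satisfies*

$$\limsup_n\ \sup_{\tilde P\in\mathcal N(\delta_n)}nR_n(\tilde P)\le1/\mathcal I_v.$$

*In any causal model that generates $P$ and satisfies Assumption 1 and (4), $W/n\to\mathcal I_v$ in probability and*

$$\sqrt n(\hat\tau-\dot\tau_{\hat w})\xrightarrow{d}N(0,V),\qquad V=\frac{\mathbb E[\xi^{*2}+w^{*2}Var(Y_i'(D_i)|O_i)]}{\mathcal I_v^2}\le\frac1{\mathcal I_v}. \tag{10}$$

Hence $\hat\tau\pm1.96/\sqrt W$ covers the weighted average of the units' own slopes with asymptotic probability at least 95%.

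### 4.2 Estimated Generalized Propensity Score

Now replace $f$ by a positive estimate $\hat f$ from a further training sample of size $o(n)$. Write $\hat A=\sum_k\hat\lambda_kA_k$ and $r(d,x)=\int\hat A(y,d,x)g(y|d,x)\,\mathrm dy$.

Let $\hat r$ be an estimate of this regression function that uses only training data. We require it to be continuously differentiable in $d$ and to vanish outside a compact set $K_n$ that contains the supports of $A_1,\ldots,A_M$. In step 3, use $-\partial_d(\hat A-\hat r)/\hat f$ in place of $\alpha_{\hat\lambda}$.

**Proposition 4.** *Put $a_n=\sup_{K_n}|f/\hat f-1|$ and $c_n=\|\partial_d(\hat r-r)/f\|_{L_2(P)}$. If $a_n=O_P(n^{-\gamma})$ for some $\gamma>0$, $c_n=o_P(1)$, and $a_nc_n=o_P(n^{-1/2})$, then (10) and the convergence of $W/n$ continue to hold.*

This is a product-rate condition of the kind used in Double Machine Learning (Chernozhukov et al., 2018).

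## 5 Illustration: Explicit Optimal Weights

The first two examples have a normal GPS, $D_i|X_i\sim N(e(X_i),\varsigma^2(X_i))$. The surface $\mu$ is arbitrary, subject to regularity.

*Gaussian errors.* If $Y_i|D_i,X_i\sim N(\mu(D_i,X_i),\sigma^2(X_i))$, then

$$w^*=\{v+\sigma^2(X_i)/\varsigma^2(X_i)\}^{-1}. \tag{11}$$

This has the form of a random-effects meta-analysis weight. As $v$ grows, it moves from the precision-weighted regression weight to equal weighting.

*Laplace errors.* Let $\varsigma=1$, and let $\epsilon_i=Y_i-\mu(D_i,X_i)$ be independent of $(D_i,X_i)$ with density $e^{-|z|}/2$. If $k>0$ solves $k(k+1)=1/v$, then

$$w^*=ke^{-k|\epsilon_i|},\qquad1/\mathcal I_v=1+1/k. \tag{12}$$

The optimal weight decays exponentially in the outcome residual. The PLR weight is constant in this design, and its balancing pair $((D_i-e(X_i))\epsilon_i,1)$ has risk $2+v$.

Table 1: Asymptotic Risk with a Normal GPS and Laplace Errors

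| $v$ | $k$ | PLR weight | Optimal weight |
|---|---|---|---|
| 1/90 | 9 | 2.01 | 1.11 |
| 0.05 | 4 | 2.05 | 1.25 |
| 0.5 | 1 | 2.50 | 2.00 |
| 3.2 | 0.25 | 5.20 | 5.00 |

*Skewed errors.* The gain can be far larger. By Cauchy–Schwarz, $i^*\ge J_\epsilon(u)^2/\{u(1-u)\}$ for every $u$. For standardized log-normal errors with log-variance one, taking $u$ to be the standard normal probability below $-2$ gives $i^*>33$. In that homoscedastic model, (1) exceeds the limiting minimax risk $1/\mathcal I_0$ more than 33-fold.

## 6 Conclusion

We have determined how precisely an average of unit-level causal derivatives can be learned when both the weights and the estimator are free. The answer is $1/\mathcal I_v$ at every regular law, and it is attainable in dose experiments without smoothness rates. With independent additive errors, Partially Linear Regression is optimal exactly in the doubly Gaussian case.

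The result has three limits. The outcome must be continuous. The bound $v$ is not identified and should be treated as a sensitivity parameter. The optimal average concerns units selected partly by their outcomes, so its weights should be reported with the estimate.

## A Appendix: Proofs

We drop unit subscripts where possible. The norm $\|\cdot\|$ is that of $L_2(P)$, or of $L_2(0,1)$ for functions of $u$ alone. A double integral runs over $(d,u)\in\mathcal D\times(0,1)$.

**Proof of Proposition 1.** The map $t\mapsto A(Y(t),t,X)$ is Lipschitz with compact support. Its derivative at $t=D$ is $-f(D|X)\{\alpha_A-w_AY'(D)\}$. Given $X$ and the path, $D$ has density $f(\cdot|X)$. The conditional mean of $\alpha_A-w_AY'(D)$ is therefore the integral of a derivative, which is zero. This proves (2).

The same calculation along the curve $t\mapsto Q(U|t,X)$ gives $\mathbb E[\xi_A|X,U]=0$. This step uses only Assumption 1d–e, and $w_Ab$ is integrable because $\partial_dG$ is continuous. Hence $\mathbb E[w_A(Y'(D)-b)]=0$.

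Now $fw_A=\partial_yA$ can be any non-negative smooth function with compact support, so $\mathbb E[Y'(D)|O]=b$. Thus $b$ is bounded almost surely, and by continuity everywhere on $\{g>0\}$. □

The same observation about $fw_A$ shows that the functions $w_A$ are dense among the non-negative elements of $L_2(P)$.

**Proof of Lemma 1.** For a smooth pair, take $A=B(d,x,G(y|d,x))$. Then $\partial_yA=J\partial_uB$ and $\partial_dA+b\,\partial_yA=\partial_dB$. Since $Q$ is bounded on compact sets, $A\in\mathcal G$. This proves the first claim.

For a general balancing pair,

$$N(B)^2:=\mathbb E\iint\frac{(\partial_dB)^2+(J\partial_uB)^2}{f}=\|\xi\|^2+\|w\|^2.$$

We approximate $B$ in the seminorm $N$ in three steps. Each step preserves monotonicity in $u$.

*Step 1: compact support.* Let $F(d|x)$ be the distribution function of the dose. It is jointly continuous by Scheffé's lemma. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Multiply $B$ by

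$$\chi_m=\chi(mF)\,\chi(m(1-F))\,\mathbb I(|x|\le m),$$

which has compact support.

Since $\mathbb E[\xi|X,U]=0$, we also have $B=-\int_{t\le d}\xi f$. By Cauchy–Schwarz, on $\{F\le1/m\}$,

$$B^2\le m^{-1}\int\xi^2f\,\mathbb I(F\le1/m)\,\mathrm dt,$$

and the analogous bound holds in the upper tail. As $|\partial_d\chi_m|\le Cmf$,

$$\mathbb E\iint\frac{B^2(\partial_d\chi_m)^2}f\le C'\,\mathbb E\big[\xi^2\,\mathbb I\{\min(F,1-F)\le1/m\}\big]\to0.$$

The other terms of $N(B-\chi_mB)$ vanish by dominated convergence.

*Step 2: the ends of the rank interval.* The function $p(u)=\mathbb E\int(\partial_dB)^2/f\,\mathrm dd$ is integrable. We can therefore choose $u_1\to0$ and $u_2\to1$ with $u_1p(u_1)\to0$ and $(1-u_2)p(u_2)\to0$. We avoid the null set of $u$ at which a section of $B$ differs from its Sobolev trace.

Replace $u$ by its projection on $[u_1,u_2]$. The squared error in $N$ is at most twice the sum of these two terms and of the contribution to $N(B)^2$ from $u\notin[u_1,u_2]$. It tends to zero.

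*Step 3: smoothing.* Near the supports of the remaining derivatives, the weights in $N$ are bounded above and below. It thus suffices to approximate in $L_2(P_X;H^1)$. Mollify in $(d,u)$. Then approximate $x\mapsto B(\cdot,x,\cdot)$ by a simple function with values in its range. Finally, approximate each indicator by a non-negative continuous function with compact support. The result defines a smooth pair. □

We record a consequence. Let $(\xi,w)$ be smooth, and let $s\in L_2(P)$ have $\mathbb E[s|D,X]=0$. Since $\varphi_s$ vanishes at $u=0$ and $u=1$,

$$\mathbb E[\xi s]=\mathbb E\iint\partial_dB\,\partial_u\varphi_s=-\mathbb E\iint\varphi_s\,\partial_d\partial_uB. \tag{A.1}$$

For $s\in\mathcal S$ the last expression equals $\mathbb E\iint J\kappa_s\partial_uB$. By Lemma 1,

$$\mathbb E[\xi s]=\mathbb E[w\kappa_s]\qquad\text{for all }(\xi,w)\in\mathcal B,\ s\in\mathcal S. \tag{A.2}$$

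**Proof of Proposition 2.** Given the sample, the variables $Y_i'(D_i)-b(O_i)$ are independent with mean zero. Therefore

$$\mathbb E[(\hat\tau-\dot\tau_{\hat w})^2]=\mathbb E\Big[\Big(\hat\tau-\sum_i\hat w_ib(O_i)\Big)^2+\sum_i\hat w_i^2Var(Y_i'(D_i)|O_i)\Big]\le R_n(P).$$

For the converse, we let each unit's rank move back and forth in a small interval. Fix $m$, and let $c_1=c_m=0$. For $1<j<m$ let

$$c_j(d,x)=\sqrt v\min\{J(u|d,x):(j-1)/m\le u\le j/m\}.$$

Draw $j$ uniformly from $\{1,\ldots,m\}$ and $Z$ uniformly from $[0,2)$, independently of each other and of $(D,X)$. Let $\Lambda(z)$ be the distance from $z$ to the nearest even integer. Put

$$U(d)=\frac1m\Big\{j-1+\Lambda\Big(Z+m\int_{d_0}^dc_j(t,X)\,\mathrm dt\Big)\Big\},\qquad Y(d)=Q(U(d)|d,X).$$

Given $X$, for each $d$ the rank $U(d)$ is uniform and the sign of $\Lambda'$ is an independent fair sign. Hence the observed law is $P$, and $Y'(D)=b\pm c_j/J$.

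The slopes are bounded by $\sup|b|+\sqrt v$, so Assumption 1 holds. The conditional variance $c_j^2/J^2$ is at most $v$ and tends to $v$ pointwise as $m\to\infty$. Bounded convergence finishes the proof. □

**Proof of Theorem 1.** For $s\in\mathcal S$ and $(\xi,w)\in\mathcal B$, (A.2) and $w\ge0$ give

$$\mathbb E[w]\le\mathbb E[\xi s]+\mathbb E[w(1-\kappa_s)_+]. \tag{A.3}$$

Completing squares shows that the objective in (6) is at most $\mathcal I_v$.

Let $\Phi$ be the linear span of the products $a(d)c(x)\omega(u)$, where $a'\in C_c^\infty(\mathcal D)$, $c\in C_c(\mathcal X)$ and $\omega\in C_c^\infty(0,1)$. Let $\mathcal S_0=\{-\partial_u\varphi:\varphi\in\Phi\}\subset\mathcal S$. For these scores both $s$ and $\kappa_s$ are bounded. Write $\mathcal I(s)$ for the expression in braces in (5), and put $\mathcal I^\circ=\inf_{\mathcal S_0}\mathcal I(s)\ge\mathcal I_v$.

Give $L_2(P)^2$ the squared norm $\|s\|^2+\|r\|^2/v$, and consider

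$$\mathcal C=\{(s,r):s\in\mathcal S_0,\ r\ge1-\kappa_s\}.$$

This set is the translate by $(0,1)$ of the convex cone $\{(s,\zeta-\kappa_s):s\in\mathcal S_0,\ \zeta\ge0\}$. Write the element of least norm in its closure as $(\xi^*,vw^*)$. Its squared norm is $\mathcal I^\circ$, and $\mathbb E[\xi^*|D,X]=0$. The projection conditions for a cone give

$$w^*\ge0,\qquad\mathbb E[w^*]=\mathcal I^\circ,\qquad\mathbb E[\xi^*s]=\mathbb E[w^*\kappa_s]\quad(s\in\mathcal S_0).$$

Taking $a\equiv1$ shows that $\mathbb E[\xi^*|X,U]$ does not depend on $U$. It therefore equals $\mathbb E[\xi^*|X]=0$. Define $B^*$ from $\xi^*$ as in (3). For general $a$, integration by parts in $d$ turns the last condition into

$$-\mathbb E\Big[c(X)\iint a'\omega'B^*\Big]=\mathbb E\Big[c(X)\iint a'\omega\,\frac{fw^*}J\Big].$$

Thus $\partial_uB^*=fw^*/J$, and $(\xi^*,w^*)\in\mathcal B$. Its objective value is $2\mathcal I^\circ-\mathcal I^\circ=\mathcal I^\circ$. Hence $\mathcal I^\circ=\mathcal I_v$ and the pair is a maximizer.

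Strict concavity gives uniqueness. The choice $s=0$ gives $\mathcal I_v\le1/v$. A small multiple of any pair with $\mathbb E[w]>0$ gives $\mathcal I_v>0$.

Finally, suppose that $(\xi,w)$ satisfies (7). Using $s=\xi$ in (A.3) gives $\mathbb E[\tilde w]\le\mathbb E[\xi\tilde\xi+vw\tilde w]$ for every $(\tilde\xi,\tilde w)\in\mathcal B$, with equality at $(\xi,w)$. Completing squares shows that $(\xi,w)$ is optimal. □

Two further facts follow from this proof. By the least-norm property,

$$\|s-\xi^*\|^2+v\|(1-\kappa_s)_+/v-w^*\|^2\le\mathcal I(s)-\mathcal I_v\qquad(s\in\mathcal S_0). \tag{A.4}$$

Passing to the limit in (A.3) along a minimizing sequence then gives

$$\mathbb E[w]\le\mathbb E[\xi\xi^*+vww^*]\qquad\text{for all }(\xi,w)\in\mathcal B. \tag{A.5}$$

**Proof of Theorem 2.** The upper bound is Theorem 4. For the lower bound, fix $s\in\mathcal S_0$ and write $\kappa=\kappa_s$. Keep the law of $(D,X)$ fixed and define

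$$G_\theta=G-\theta\varphi_s(d,x,G).$$

For small $|\theta|$ this defines a regular law $P_\theta$. Direct differentiation gives

$$g_\theta=g(1+\theta s),\qquad b_\theta=b+\frac{\theta\kappa}{1+\theta s},\qquad\kappa_\theta:=\partial_\theta b_\theta=\frac{\kappa}{(1+\theta s)^2}.$$

Since $s$ and $\kappa$ are bounded, there is a constant $C$ such that $P_\theta\in\mathcal N(\delta_n)$ for $|\theta|\le\rho_n=\delta_n/C$.

Draw $\theta$ from the density $p(\theta)=\rho_n^{-1}\cos^2(\pi\theta/2\rho_n)$ on $[-\rho_n,\rho_n]$, and then draw the sample from $P_\theta$. Let $\bar{\mathbb E}$ denote the joint expectation. The joint score

$$S=\frac{p'(\theta)}{p(\theta)}+\sum_i\frac{s(O_i)}{1+\theta s(O_i)}$$

satisfies $\bar{\mathbb E}[S^2]/n=\pi^2/(n\rho_n^2)+\|s\|^2+o(1)\to\|s\|^2$.

Take any procedure with finite Bayes risk, and let $\Delta=\hat\tau-\sum_i\hat w_ib_\theta(O_i)$. For a fixed sample, $\hat\tau$ and the weights do not depend on $\theta$. Integration by parts in $\theta$ therefore gives

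$$\bar{\mathbb E}[\Delta S]=\bar{\mathbb E}\Big[\sum_i\hat w_i\kappa_\theta(O_i)\Big].$$

Put $r_i=(1-\kappa_\theta(O_i))_+$. The weights are non-negative and sum to one, so

$$1\le\bar{\mathbb E}\Big[\Delta S+\sum_i\hat w_ir_i\Big]=\bar{\mathbb E}[\mathbf a\cdot\mathbf z],$$

where

$$\mathbf a=\big(\sqrt n\,\Delta,\ (\sqrt{nv}\,\hat w_i)_i\big),\qquad\mathbf z=\big(S/\sqrt n,\ (r_i/\sqrt{nv})_i\big).$$

Here $\bar{\mathbb E}|\mathbf a|^2\le\sup_{\mathcal N(\delta_n)}nR_n$. The quantity $\bar{\mathbb E}|\mathbf z|^2$ does not depend on the procedure and tends to $\mathcal I(s)$. By Cauchy–Schwarz, the lower limit of the scaled minimax risk is at least $1/\mathcal I(s)$. Since $\inf_{\mathcal S_0}\mathcal I(s)=\mathcal I_v$, the lower bound follows.

If the procedures attain the bound, expanding the square gives

$$\limsup_n\bar{\mathbb E}|\mathcal I_v\mathbf a-\mathbf z|^2\le\mathcal I(s)-\mathcal I_v.$$

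The last $n$ coordinates contribute $vn^{-1}\sum_i(\mathcal I_vn\hat w_i-r_i/v)^2$. Now use the uniform convergence $\kappa_\theta\to\kappa$, inequality (A.4), and $g_\theta\le2g$. The prior average of the expectation in (8) then has upper limit at most $C'(\mathcal I(s)-\mathcal I_v)$, where $C'$ does not depend on $s$. This is arbitrarily small, so the infimum of that expectation over $\mathcal N(\delta_n)$ tends to zero. □

**Proof of Proposition 3.** *Part a.* Suppose that $w^*=w(d,x)$. Let $Z(u)$ be the quantile function of $\epsilon$, and let $H=fw$. Then $\partial_uB^*=HZ'$ and $\int B^*\mathrm du=0$. So $B^*=HZ$ and $\xi^*=aZ$, with $a=-\partial_dH/f$. We have $\|a\|>0$ because $\mathbb E[w^*]>0$.

Take $\Psi$ with $\Psi'\in C_c^\infty(0,1)$. For small $|t|$, the pair $(a(Z+t\Psi),\,w(1+tJ\Psi'))$ belongs to $\mathcal B$. The first-order condition in (6) is

$$\mathbb E[w-vw^2]\int_0^1J\Psi'=\|a\|^2\int_0^1Z\Psi=\|a\|^2\int_0^1\Psi'(u)\int_u^1Z(z)\,\mathrm dz\,\mathrm du.$$

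Hence $\int_u^1Z=cJ(u)$ for a constant $c>0$. In terms of the error density, $\int_y^\infty zg_\epsilon(z)\,\mathrm dz=cg_\epsilon(y)$. Thus $g_\epsilon'/g_\epsilon=-y/c$ on the support, and continuity of $g_\epsilon$ makes the support the whole line. So $\epsilon$ is Gaussian.

If the weights ignore the outcomes, the expectation in (8) is at least $(1-\delta_n)\mathbb E[Var(w^*|D,X)]/\mathcal I_v^2$. For non-Gaussian $\epsilon$ this is bounded away from zero.

*Part b.* If $w^*=c\,w_{PLR}$, then $\epsilon$ is Gaussian by part a, and $a=c(d-e(x))$. Replace $H$ by $H(1+t\chi)$, where $\chi(d,x)$ is smooth with compact support. After integration by parts in $d$, the first-order condition is

$$\mathbb E[w^*\chi\,(1-vw^*-c\sigma^2)]=0.$$

Since $w_{PLR}>0$, it follows that $w_{PLR}$ equals a constant $K$. The equation $\int_{t>d}(t-e(x))f(t|x)\,\mathrm dt=Kf(d|x)$ forces $f(\cdot|x)$ to be the $N(e(x),K)$ density. The converse is (11).

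*Part c.* Let $\bar w=w^*/\mathbb E[w^*]$. For every $A\in\mathcal G$ with $\mathbb E[w_A]>0$,

$$1+\|\bar w-1\|^2\le\frac1{v\mathcal I_v}\le\frac{\|\xi_A\|^2/v+\|w_A\|^2}{(\mathbb E[w_A])^2}.$$

Let $v\to\infty$, and then let $w_A\to1$ in $L_2(P)$. □

**Proof of Theorem 3.** Let $s$ be feasible in (9). Since $\partial_uB\ge0$, (A.1) gives $\mathbb E[\xi s]\ge\mathbb E[w]$ for smooth pairs. By Lemma 1 this holds for all balancing pairs. Hence $\mathcal I_v\le\|s\|^2$ for every $v$.

Conversely, suppose that $\mathcal I_0<\infty$. Choose $s_v\in\mathcal S$ with value at most $\mathcal I_0+v$ in (5). Then $(1-\kappa_{s_v})_+\to0$ in $L_2(P)$, and a subsequence of $s_v$ converges weakly to some $s$ with $\|s\|^2\le\mathcal I_0$. The inequality $\partial_d\varphi_{s_v}\ge J-J(1-\kappa_{s_v})_+$ passes to the limit against non-negative test functions. So $s$ is feasible, which proves (9).

Now let $s$ be feasible, and let $D'$ be a conditionally independent copy of $D$ given $X$. Write $d_1<d_2$ for the ordered pair of doses, $J_t=J(\cdot|t,X)$, and $h=\varphi_s(d_2,X,\cdot)-\varphi_s(d_1,X,\cdot)$. Almost surely $h\in H_0^1(0,1)$, and

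$$h\ge\bar J:=\int_{d_1}^{d_2}J_t\,\mathrm dt,\qquad\|s\|^2\ge\mathbb E[Var(s|X,U)]=\tfrac12\mathbb E\|h'\|^2. \tag{A.6}$$

*Parts b and c.* We use the one-dimensional obstacle problem. If $\bar J\in H_0^1$, its least concave majorant $\hat J$ minimizes $\|h'\|$ over $h\in H_0^1$ with $h\ge\bar J$. Indeed, the non-negative measure $\nu=-\hat J''$ is carried by $\{\hat J=\bar J\}$, so $\int(h-\hat J)'\hat J'=\int(h-\hat J)\,\mathrm d\nu\ge0$.

In part b each $J_t$ is concave, because $J_t'=(\partial_y\log g)\circ Q$. In part c, $J_t=J_\epsilon/\sigma(t,X)$. In both cases the least concave majorant of $\bar J$ is $\int_{d_1}^{d_2}\hat J_t\,\mathrm dt$, where $\hat J_t$ is that of $J_t$. By (A.6),

$$\mathcal I_0\ge\frac12\mathbb E\Big\|\int_{d_1}^{d_2}\hat J_t'\,\mathrm dt\Big\|^2.$$

Equality is attained by taking $\varphi_s$ to be $\int_{d_0}^d\hat J_t\,\mathrm dt$ minus its conditional mean given $(X,U)$. This gives both formulas.

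*Part a.* Write $\sigma_t=\sigma(t,X)$ and $\Gamma=\int_{d_1}^{d_2}\mathrm dt/\sigma_t$. Let $Z_t$ be the centered quantile function at dose $t$, so that $Z_t'=1/J_t$ and $\|Z_t\|=\sigma_t$. Near $u=0$ we have $h=o(u^{1/2})$ and $Z_t=o(u^{-1/2})$, and likewise near $u=1$. Integration by parts gives

$$\int_0^1\frac h{J_t}\,\mathrm du=-\int_0^1h'Z_t\,\mathrm du\le\sigma_t\|h'\|.$$

Multiply by $\sigma_t^{-2}$ and integrate over $t$. By (A.6) and Cauchy–Schwarz,

$$\Gamma\|h'\|\ge\int_0^1h\int_{d_1}^{d_2}\frac{\mathrm dt}{\sigma_t^2J_t}\,\mathrm du\ge\int_0^1\Big(\int_{d_1}^{d_2}J_t\,\mathrm dt\Big)\Big(\int_{d_1}^{d_2}\frac{\mathrm dt}{\sigma_t^2J_t}\Big)\mathrm du\ge\Gamma^2.$$

Since $\frac12\mathbb E[\Gamma^2]=\mathbb E[Var(T|X)]$, the inequality follows.

If equality holds, all three inequalities in the last display are almost surely equalities for the minimizer in (9). The first gives $-h'=\Gamma Z_t/\sigma_t$ for almost every $t\in(d_1,d_2)$. The other two give $h=\Gamma\sigma_tJ_t$. Hence $J_t'=-Z_t/\sigma_t^2$, which says that $\partial_y\log g=-(y-\mu)/\sigma^2$. So the outcome is conditionally Gaussian. The converse follows from part c with $i^*=1$. □

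**Proof of Theorem 4.** Take any sequence $P_n\in\mathcal N(\delta_n)$, with expectations $\mathbb E_n$ and slopes $b_n$. Let $N\sim n$ be the size of the main sample, and let $\mathbb P_N$ denote its average.

Each fitting criterion is a quadratic with $O(M^2)$ coefficients. Each coefficient is an average of variables bounded by a power of $\log n$. Apply Hoeffding's inequality to each sample, conditionally on the earlier ones. Outside an event of probability $o(1/n)$, both criteria are uniformly within $n^{-1/4}$ of their expectations, and so is $\mathbb P_Nw_{\hat\lambda}$.

The loss is at most $4L^2+v$ for large $n$, so the exceptional event contributes $o(1/n)$ to the risk. All limits below are uniform outside it.

*Step 1.* By the proof of Proposition 1, $\mathbb E_n[\alpha_\beta]=\mathbb E_n[w_\beta b_n]$. The first criterion therefore has expectation $\mathbb E_n[(w_\beta-b_n)^2]-\mathbb E_n[b_n^2]$. The $w_{A_k}$ span a dense subspace of $L_2(P)$, so $\|\hat b-b\|\to0$. Since $|\hat b-b|\le2L$, we also get

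$$\|(\hat b-b)\xi^*\|+\|(\hat b-b)w^*\|\to0. \tag{A.7}$$

*Step 2.* Write $\alpha=\alpha_{\hat\lambda}$, $w=w_{\hat\lambda}$, $\xi=\alpha-wb$ and $\hat\xi=\alpha-w\hat b$. Comparison with $\lambda=0$ shows that $\|\hat\xi\|$ and $\|w\|$ are bounded. Replacing $\mathbb E_n$ by $\mathbb E$ thus changes the criterion at $\hat\lambda$ by $O(\delta_n)$. Comparing with each fixed $A_k$, and using Lemma 1 and Theorem 1, we obtain

$$\limsup_n\mathbb E[\hat\xi^2+vw^2-2w]\le-\mathcal I_v.$$

On the other hand, $\xi=\hat\xi+w(\hat b-b)$. So (A.5) gives

$$\mathbb E[\hat\xi^2+vw^2-2w]+\mathcal I_v\ge\|\hat\xi-\xi^*\|^2+v\|w-w^*\|^2-2\|w\|\,\|(\hat b-b)\xi^*\|.$$

By (A.7), $\hat\xi\to\xi^*$ and $w\to w^*$. Moreover,

$$\|\xi-\hat\xi\|\le2L\|w-w^*\|+\|(\hat b-b)w^*\|\to0.$$

Thus $(\xi,w)\to(\xi^*,w^*)$ in $L_2(P)^2$, although no rate for $\hat b$ was used.

*Step 3.* Before truncation,

$$\hat\tau-\sum_i\hat w_ib_n(O_i)=\frac{\mathbb P_N[\alpha-wb_n]}{\mathbb P_Nw},\qquad\sum_i\hat w_i^2=\frac{\mathbb P_Nw^2}{N(\mathbb P_Nw)^2}.$$

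Given the training data, $\alpha-wb_n$ has mean zero and second moment $\|\xi^*\|^2+o(1)$. Also $\mathbb E_n[w^2]\to\|w^*\|^2$ and $\mathbb P_Nw\to\mathcal I_v$. Truncation can only reduce the error. Hence

$$\limsup_n nR_n(P_n)\le\frac{\|\xi^*\|^2+v\|w^*\|^2}{\mathcal I_v^2}=\frac1{\mathcal I_v}.$$

In a fixed causal model, truncation is inactive with probability tending to one. Then $\hat\tau-\dot\tau_{\hat w}=\mathbb P_N[\alpha-wY'(D)]/\mathbb P_Nw$. The summand has conditional mean zero by (2), and it converges in $L_2$ to $\xi^*-w^*(Y'(D)-b)$. Chebyshev's inequality and the central limit theorem give (10). □

**Proof of Proposition 4.** Using $\hat f$ changes both fitting criteria uniformly by $O_P(a_n)$ times a power of $\log n$, which is $o_P(1)$. Steps 1 and 2 above therefore still give $(\xi_{\hat A},w_{\hat A})\to(\xi^*,w^*)$ in probability. In particular $W/n\to\mathcal I_v$.

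The summand in the numerator of the error is now $(f/\hat f)\zeta$, where

$$\zeta=\xi_{\hat A}+\partial_d\hat r/f-w_{\hat A}(Y'(D)-b).$$

Condition on the training data. Since $\hat r$ has compact support, $\mathbb E[\zeta]=0$. Since $r=\int_0^1\hat A(Q,d,x)\,\mathrm du$, we have $\mathbb E[\xi_{\hat A}|D,X]=-\partial_dr/f$. Hence $\mathbb E[\zeta|D,X]=\partial_d(\hat r-r)/f$, and

$$|\mathbb E[(f/\hat f)\zeta]|=|\mathbb E[(f/\hat f-1)\zeta]|\le a_nc_n=o_P(n^{-1/2}).$$

Because $\mathbb E[\xi^*|D,X]=0$, we also have $\|\partial_d\hat r/f\|\le c_n+\|\xi_{\hat A}-\xi^*\|=o_P(1)$. So $(f/\hat f)\zeta$ has the same $L_2$ limit as the summand in Theorem 4, and (10) follows. □

**Verification of (11) and (12).** For a normal GPS, $\int_{t>d}(t-e)f\,\mathrm dt=\varsigma^2f$.

For (11), let $w$ be the stated weight and take $\xi=w(D-e)(Y-\mu)/\varsigma^2$. Then $B=wf(Q-\mu)$, so (3) holds. Also $\mathbb E[\xi^2]\le\mathbb E[w]<\infty$ and $\kappa_\xi=w\sigma^2/\varsigma^2=1-vw$, which is (7).

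For (12), let $\psi(z)=\operatorname{sign}(z)(1-e^{-k|z|})$ and take $\xi=(D-e)\psi(\epsilon)$. Then $B=f\psi(\epsilon)$, so (3) holds with $w=\psi'(\epsilon)=ke^{-k|\epsilon|}$. Direct integration gives

$$\kappa_\xi=\frac{\int_\epsilon^\infty\psi(z)e^{-|z|}\,\mathrm dz}{e^{-|\epsilon|}}=1-\frac{e^{-k|\epsilon|}}{1+k}=1-vw.$$

So (7) holds, and $\mathcal I_v=\mathbb E[w]=k/(1+k)$. □
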